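\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}

\title{A Short Convergence Proof for Differentially Private Gradient Tracking under Constant and Decaying Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

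\begin{abstract}
Differentially private gradient tracking has to converge in spite of the noise that agents add to their messages. Xuan and Wang obtained mean-square error bounds for such an algorithm under constant, slowly decaying, and summable stepsizes by analyzing three coupled time-varying inequalities. In this paper, we give a short proof of their theorem. Two applications of the Cauchy--Schwarz inequality and the co-coercivity of gradients yield an explicit Lyapunov function whose weights do not change with the iteration. All the rates then follow from scalar recursions. The proof also needs weaker hypotheses. The offset in the stepsize schedule is arbitrary, and a constant stepsize may take any value below $(1-\rho_w)^2/(2L)$, where $\rho_w$ is the mixing rate and $L$ is the smoothness constant. A two-agent example shows that this threshold cannot be raised.
\end{abstract}

\noindent\textit{Key words:} Gradient tracking; Differential privacy; Lyapunov function; Co-coercivity.

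\section{Introduction}

Suppose that $n$ agents, each holding a private function $f_i:\R^r\to\R$ and communicating only with its neighbors in a graph, wish to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^r}\ \frac1n\sum_{i=1}^n f_i(x).
\end{equation}
For smooth and strongly convex $f_i$, gradient tracking solves \eqref{eq:problem} at a linear rate \cite{nedic,qu}. Pu \cite{pu} made the method robust to noisy messages by tracking a cumulative gradient. Xuan and Wang \cite{xw} let the stepsize and the noise level of that method vary with time in order to obtain differential privacy. Their main convergence result \cite[Theorem~1]{xw} bounds the optimality, consensus, and tracking errors for stepsizes proportional to $(m+k)^{-p}$, in the three regimes $p=0$, $0<p\le1$, and $p>1$.

The proof in \cite{xw}, which is the only one we know, follows the approach of \cite{qu,punedic,pu}. It first estimates differences of consecutive noisy gradients to derive a $3\times3$ system of inequalities with time-varying coefficients. It then propagates three bounds by a simultaneous induction. In each regime, this requires choosing seven auxiliary constants and checking a feasibility condition for large $m$.

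Other approaches to gradient tracking supply some of our ingredients. Han \cite{han} subtracts the local gradient from the tracker, centers the result at the optimum, and uses co-coercivity at the local iterates. We borrow all three steps. In that work there is no noise, the stepsize is constant, and the Lyapunov function is found numerically. Alghunaim, Cai, and Sayed \cite[Sec.~3.1 and Appendix~F]{acs} use the same centering to obtain an explicit scalar Lyapunov recursion for an adapt-then-combine method with stochastic gradients. Their weights depend on the stepsize, which is constant and at most $(1-\rho_w)^2/(4\sqrt{102}\,\rho_wL)$ in our notation. Zhao and Liu \cite{zhao} reduce a different noisy tracking method with decaying stepsizes to a scalar recursion. Tian, Chai, and Xu \cite{tian} find the optimal worst-case rate of the noiseless constant-stepsize method by frequency-domain arguments. Our proof does not rely on the results of any of these papers.

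This paper makes three contributions: 1) We give a Lyapunov function, a weighted sum of three squared norms, that serves all three regimes and can be verified in a few lines; 2) We deduce the whole of \cite[Theorem~1]{xw} from it, with no matrix inequality and no simultaneous induction; 3) At no extra cost, we obtain the result for every $m>0$ and for wider ranges of stepsizes and noise levels. The privacy analysis in \cite{xw} is independent of the convergence theorem, and we do not revisit it.

Sec.~2 fixes the notation and the assumptions on the objectives. Sec.~3 recalls the algorithm and states the convergence results, with the proofs of the key lemma and the theorem in Appendices~A and~B. Sec.~4 shows that the constant-stepsize threshold is sharp, and Sec.~5 concludes.

\section{Preliminaries and problem formulation}

\subsection{Notations}

Vectors in $\R^r$ are written as rows. A bold letter such as $\bx$ stands for the $n\times r$ matrix with rows $x_1,\dots,x_n$, and $\bar x$ is the average of these rows. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, which is written $\|\cdot\|_2$ in \cite{xw}. For square-integrable random matrices or vectors, we use the inner product and norm
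\[
\langle Z,Z'\rangle\triangleq\E\sum_{i,j}Z_{ij}Z'_{ij},\qquad |Z|\triangleq\big(\E\|Z\|^2\big)^{1/2}.
\]
Let $\one$ be the all-ones column of length $n$, and set $J\triangleq\one\one^T/n$ and $Z^\perp\triangleq(I-J)Z$. The decomposition $Z=JZ+Z^\perp$ is orthogonal. Constants implied by $\cO(\cdot)$ may depend on the problem, the parameters, and the initial state, but not on the iteration index $k$.

\subsection{Distributed optimization}

\begin{assumption}\label{ass:f}
Every $f_i$ is $\mu$-strongly convex and $\nabla f_i$ is $L$-Lipschitz, where $0<\mu\le L$.
\end{assumption}

Thus, for all $x,x'\in\R^r$, the difference $g=\nabla f_i(x)-\nabla f_i(x')$ satisfies
\begin{equation}\label{eq:convex}
\langle g,x-x'\rangle\ge\mu\|x-x'\|^2,\qquad \|g\|^2\le L\langle g,x-x'\rangle .
\end{equation}
The second inequality is co-coercivity, which holds for every convex function with an $L$-Lipschitz gradient \cite[Theorem~2.1.5]{nesterov}.

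Let $x^*$ be the solution of \eqref{eq:problem}, let $\nabla F(\bx)$ be the matrix with rows $\nabla f_i(x_i)$, and put $G\triangleq\nabla F(\one x^*)$. The optimality of $x^*$ means that $JG=0$.

\section{The differentially private gradient-tracking algorithm}

Let $W$ be the coupling matrix and $W_o$ its off-diagonal part. Starting from arbitrary fixed $\bx_0$ and $\bs_0$, Algorithm~1 of \cite{xw} performs the updates
\begin{equation}\label{eq:alg}
\begin{aligned}
\bs_{k+1}&=W\bs_k+\beta_kW_o\bet_k+\gamma_k\nabla F(\bx_k),\\
\bx_{k+1}&=W\bx_k+\beta_kW_o\bxi_k-\alpha\by_k,\qquad \by_k\triangleq\bs_{k+1}-\bs_k .
\end{aligned}
\end{equation}
Here $\bet_k$ and $\bxi_k$ are the privacy noises, and
\[
\gamma_k=\gamma\ell_k^{-p},\qquad\beta_k=\ell_k^{-q},\qquad\ell_k\triangleq m+k,
\]
with $\alpha,\gamma,m>0$ and $p,q\ge0$. The next two assumptions are implied by Assumptions~3 and~4 of \cite{xw}.

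\begin{assumption}\label{ass:noise}
The pairs $(\bet_k,\bxi_k)$, $k\ge0$, are independent and have mean zero. There are constants $\sigma_\eta,\sigma_\xi$ such that $|\bet_k|\le\sigma_\eta$ and $|\bxi_k|\le\sigma_\xi$ for all $k$.
\end{assumption}

\begin{assumption}\label{ass:W}
$W$ is a symmetric, nonnegative, doubly stochastic matrix with a positive diagonal and a connected graph.
\end{assumption}

By the Perron--Frobenius theorem, the spectral radius $\rho_w$ of $W-J$ is less than $1$. Since $W$ is symmetric and $JW=WJ=J$, we have
\begin{equation}\label{eq:mix}
|(WZ)^\perp|\le\rho_w|Z^\perp|,\qquad |(I-W)Z|\le(1+\rho_w)|Z^\perp| .
\end{equation}

\subsection{Convergence analysis}

Write $a_k\triangleq\alpha\gamma_k$ for the effective stepsize, and define
\[
\be_k\triangleq\bx_k-\one x^*,\qquad
\bu_k\triangleq a_k\big(\nabla F(\bx_k)-G\big),\qquad
\bt_k\triangleq\alpha(I-W)\bs_k-a_kG .
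\]
Then $J\bt_k=0$ and $\bt_{k+1}-\bt_k=\alpha(I-W)\by_k+(a_k-a_{k+1})G$. Substitution into \eqref{eq:alg} gives
\begin{subequations}\label{eq:dyn}
\begin{align}
\alpha\by_k&=\bu_k-\bt_k+\alpha\beta_kW_o\bet_k,\label{eq:y}\\
\be_{k+1}&=W\be_k+\bt_k-\bu_k+\beta_kW_o(\bxi_k-\alpha\bet_k),\label{eq:e}\\
\bt_{k+1}&=W\bt_k+(I-W)\bu_k+(a_k-a_{k+1})G+\alpha\beta_k(I-W)W_o\bet_k.\label{eq:t}
\end{align}
\end{subequations}
Since $\nabla F$ is Lipschitz, induction on $k$ shows that all these matrices are square-integrable.

Fix $\delta\in(0,1-\rho_w)$ and put $\lambda\triangleq\rho_w+\delta<1$. Our Lyapunov function is $V_k\triangleq U_k+D_k$, where
\begin{equation}\label{eq:V}
U_k\triangleq|J\be_k|^2=n\,\E\|\bar x_k-x^*\|^2,\qquad
D_k\triangleq\frac{\delta}{2}\,|\be_k^\perp|^2+\frac{|\bt_k|^2}{\delta(2-\delta)} .
\end{equation}
The noise and the variation of the stepsize enter only through $R_k\triangleq\beta_k^2+(a_k-a_{k+1})^2$.

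\begin{lemma}\label{lem:step}
Under Assumptions~\ref{ass:f}--\ref{ass:W}, for all $k\ge0$,
\begin{equation}\label{eq:Dstep}
D_{k+1}\le\lambda D_k+\frac{4}{\delta^2}|\bu_k|^2+\cO(R_k).
\end{equation}
Moreover, whenever $2La_k\le\delta^2$,
\begin{equation}\label{eq:Vstep}
V_{k+1}\le(1-\theta_k)V_k+\cO(R_k),\qquad
\theta_k\triangleq\min\Big\{1-\lambda,\ 2\mu a_k\Big(1-\frac{2La_k}{\delta^2}\Big)\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
The proof is in Appendix~A.
\end{proof}

Solving \eqref{eq:Vstep} first and \eqref{eq:Dstep} second gives the convergence theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:f}--\ref{ass:W} hold. For every $m>0$, the iterates of \eqref{eq:alg} satisfy
\[
\E\|\bar x_k-x^*\|^2\le\frac{\cO(1)}{(m+k)^{\nu}},\qquad
\E\|\bx_k-\one\bar x_k\|^2+\E\|\by_k-\one\bar y_k\|^2\le\frac{\cO(1)}{(m+k)^{\kappa}}
\]
for all $k\ge0$, with the following exponents:
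\begin{enumerate}
\item[1)] $\nu=\kappa=2q$, if $p=0$, $q>0$, and $\alpha\gamma<(1-\rho_w)^2/(2L)$;
\item[2)] $\nu=\min\{2q-p,2p\}$ and $\kappa=2\min\{p,q\}$, if $0<p\le1$ and $q>p/2$, provided that $\alpha\gamma>\nu/(2\mu)$ when $p=1$;
\item[3)] $\nu=0$ and $\kappa=2\min\{p,q\}$, if $p>1$ and $q>1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~B.
\end{proof}

These are the bounds of \cite[Theorem~1]{xw}, where they are asserted for some $m>0$, and where the first bound in case 3) is written in the equivalent form $\cO(1)+\cO(1)/(m+k)^p$. It remains to check that the hypotheses made there are covered.

\begin{corollary}[Theorem 1 of \cite{xw}]\label{cor:xw}
Under Assumptions~\ref{ass:f}--\ref{ass:W}, the bounds in the three cases of Theorem~\ref{thm:main} hold for every $m>0$ under the following respective conditions:
\begin{enumerate}
\item[1)] $p=0$, $q>0$, and
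\begin{equation}\label{eq:old}
\alpha\gamma<\min\Bigg\{\frac{2}{\mu+L},\ \frac{1-\rho_w^2}{4\sqrt2\,Ld_I},\ \sqrt{\frac{2}{c_{42}+\sqrt{c_{42}^2+4c_{41}}}}\Bigg\},
\end{equation}
where $d_I=\|I-J\|=\sqrt{n-1}$,
\[
c_{41}=\frac{64(1+\rho_w^2)(3\mu+L)L^6d_I^2}{(1-\rho_w^2)^4(\mu+L)},\qquad
c_{42}=\frac{64(1+\rho_w^2)(\mu+L+2L^2)L^2d_I^2}{(1-\rho_w^2)^4(\mu+L)};
\]
\item[2)] $0<p\le1$, $q>p$, and $\alpha\gamma>\min\{2q-p,2p\}/\mu$;
\item[3)] $p>1$ and $q\ge p/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Cases 2) and 3) are immediate. In case 1) with $n\ge2$, we have $d_I\ge1$, and so $c_{42}\ge64L^2/(1-\rho_w^2)^4$.\footnote{This lower bound also holds for the slightly different $c_{42}$ in \cite[Corollary~1]{xw}, and when $d_I$ is read as a spectral norm.} The last entry of \eqref{eq:old} then gives
\[
\alpha\gamma<\frac1{\sqrt{c_{42}}}\le\frac{(1-\rho_w)^2(1+\rho_w)^2}{8L}\le\frac{(1-\rho_w)^2}{2L}.
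\]
If $n=1$, the consensus and tracking errors vanish, and \eqref{eq:alg} is noiseless gradient descent with stepsize $a=\alpha\gamma<2/L$. By \eqref{eq:convex}, $\|\be_{k+1}\|^2\le(1-\mu a(2-La))\|\be_k\|^2$, so the error decays geometrically.
\end{proof}

\begin{remark}
Three features keep the proof short. First, \eqref{eq:dyn} contains no difference of consecutive gradients, and its noise terms are independent of the current state. Second, convexity is used at the local iterates, so $\nabla F(\bx_k)$ is never compared with $\nabla F(\one\bar x_k)$. Third, the weights in \eqref{eq:V} do not depend on $k$, so a varying stepsize costs only the term $(a_k-a_{k+1})^2$ in $R_k$.
\end{remark}

\section{Influence of coupling weights on the admissible stepsize}

The threshold in case 1) is the best possible in terms of $\mu$, $L$, and $\rho_w$. This fact is not needed for the results above. It follows from a known quadratic test: the matrix $W$ below appears in \cite{han,acs}, and the characteristic polynomial in \cite{tian}.

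\begin{proposition}
Let $0\le\rho<1$ and $0<\mu\le L$. There is a two-agent problem satisfying Assumptions~\ref{ass:f} and~\ref{ass:W}, with $\rho_w=\rho$, that has the following property. If $p=0$, $\alpha\gamma\ge(1-\rho)^2/(2L)$, and Assumption~\ref{ass:noise} holds, then $\E\|\bx_k-\one\bar x_k\|^2\not\to0$ for some initial state.
\end{proposition}
\begin{proof}
Take $r=1$ and $f_1(x)=f_2(x)=Lx^2/2$. Put $h=\alpha\gamma L$ and
\[
W=\frac12\begin{bmatrix}1-\rho&1+\rho\\1+\rho&1-\rho\end{bmatrix},\qquad
M=\begin{bmatrix}-\rho-h&1\\(1+\rho)h&-\rho\end{bmatrix}.
\]
By \eqref{eq:dyn}, the column $d_k=\E[e_{1,k}-e_{2,k},\ t_{1,k}-t_{2,k}]^T$ satisfies $d_{k+1}=Md_k$. Any value of $d_0$ can be obtained by choosing $\bx_0$ and $\bs_0$. The characteristic polynomial $(z+\rho)^2+h(z-1)$ of $M$ equals $(1-\rho)^2-2h\le0$ at $z=-1$, so it has a real root $z_0\le-1$. Starting from the eigenvector $d_0=[1,\ z_0+\rho+h]^T$ gives $\E[x_{1,k}-x_{2,k}]=z_0^k$. Hence $\E\|\bx_k-\one\bar x_k\|^2\ge z_0^{2k}/2\ge1/2$.
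\end{proof}

\section{Conclusions}

The convergence theorem of Xuan and Wang follows from one Lyapunov function with fixed weights and two scalar recursions. The same argument removes the need for a large offset $m$, removes the lower bound on $\alpha\gamma$ when $0<p<1$, and extends the range of constant stepsizes to the sharp threshold $(1-\rho_w)^2/(2L)$.

\appendix

\section{Proof of Lemma~\ref{lem:step}}

Put $b=|\be_k^\perp|$, $\tau=|\bt_k|$, and $v=|\bu_k^\perp|$. The noise terms in \eqref{eq:e} and \eqref{eq:t} have mean zero and are independent of $(\be_k,\bt_k,\bu_k)$. They therefore produce no cross terms, and they add $\cO(\beta_k^2)$ to each squared norm below.

By the Cauchy--Schwarz inequality, if $\omega_1,\omega_2>0$ and $\rho_w+\omega_1+\omega_2\le1$, then for all real $z_0,z_1,z_2$,
\[
(\rho_wz_0+z_1+z_2)^2\le\rho_wz_0^2+\frac{z_1^2}{\omega_1}+\frac{z_2^2}{\omega_2}.
\]
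We apply this to \eqref{eq:e} with $(\omega_1,\omega_2)=(\delta-\delta^2/2,\ \delta^2/2)$, and to \eqref{eq:t} with $(\omega_1,\omega_2)=(\delta,\ 1-\lambda)$. Using \eqref{eq:mix}, $J\bt_k=0$, and $1+\rho_w\le2-\delta$, we obtain
\begin{align*}
|\be_{k+1}^\perp|^2&\le(\rho_wb+\tau+v)^2+\cO(\beta_k^2)\\
&\le\rho_wb^2+\frac{2\tau^2}{\delta(2-\delta)}+\frac{2v^2}{\delta^2}+\cO(R_k),\\[1mm]
|\bt_{k+1}|^2&\le\big(\rho_w\tau+(2-\delta)v+(a_k-a_{k+1})\|G\|\big)^2+\cO(\beta_k^2)\\
&\le\rho_w\tau^2+\frac{(2-\delta)^2v^2}{\delta}+\cO(R_k).
\end{align*}
Summing these with the weights in \eqref{eq:V} gives
\[
D_{k+1}\le\rho_wD_k+\frac{\tau^2}{2-\delta}+\frac{2v^2}{\delta^2}+\cO(R_k).
\]
Now add the inequality $2bv\le\delta^2b^2/2+2v^2/\delta^2$. Since $\delta^2b^2/2+\tau^2/(2-\delta)=\delta D_k$, the result is
\begin{equation}\label{eq:dis}
D_{k+1}+2bv\le\lambda D_k+\frac{4v^2}{\delta^2}+\cO(R_k),
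\end{equation}
which implies \eqref{eq:Dstep}.

Next, apply $J$ to \eqref{eq:e}. Since $\langle J\be_k,J\bu_k\rangle=\langle\be_k,\bu_k\rangle-\langle\be_k^\perp,\bu_k^\perp\rangle\ge\langle\be_k,\bu_k\rangle-bv$, we have
\begin{equation}\label{eq:avg}
U_{k+1}=|J\be_k-J\bu_k|^2+\cO(\beta_k^2)\le U_k-2\langle\be_k,\bu_k\rangle+2bv+|J\bu_k|^2+\cO(R_k).
\end{equation}
When \eqref{eq:dis} and \eqref{eq:avg} are added, the terms $2bv$ cancel. Because $|J\bu_k|^2+v^2=|\bu_k|^2$ and $4/\delta^2\ge1$, this leaves
\[
V_{k+1}\le U_k+\lambda D_k-2\langle\be_k,\bu_k\rangle+\frac4{\delta^2}|\bu_k|^2+\cO(R_k).
\]
Finally, \eqref{eq:convex}, applied row by row, gives $|\bu_k|^2\le La_k\langle\be_k,\bu_k\rangle$ and $\langle\be_k,\bu_k\rangle\ge\mu a_k|\be_k|^2\ge\mu a_kU_k$. Hence, if $2La_k\le\delta^2$,
\[
V_{k+1}\le\Big(1-2\mu a_k\Big(1-\frac{2La_k}{\delta^2}\Big)\Big)U_k+\lambda D_k+\cO(R_k),
\]
which implies \eqref{eq:Vstep}.\qed

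\section{Proof of Theorem~\ref{thm:main}}

We use a form of Chung's classical lemma \cite{chung}, and include its proof.

\begin{lemma}\label{lem:chung}
Let $0\le p\le1$ and $\nu\ge0$. Suppose that $\ell_k^p\vartheta_k\to c\in(0,\infty)$, with $c>\nu$ if $p=1$. If a nonnegative sequence satisfies $z_{k+1}\le(1-\vartheta_k)z_k+\cO(\ell_k^{-p-\nu})$ for all large $k$, then $z_k=\cO(\ell_k^{-\nu})$.
\end{lemma}
\begin{proof}
Since $(\ell_{k+1}/\ell_k)^\nu=1+\nu/\ell_k+\cO(\ell_k^{-2})$, there is $c'\in(0,1)$ such that, for all large $k$,
\[
(\ell_{k+1}/\ell_k)^\nu(1-\vartheta_k)=1-\big(c-\nu\ell_k^{p-1}+o(1)\big)\ell_k^{-p}\le1-c'\ell_k^{-p}.
\]
Put $\zeta_k=\ell_k^\nu z_k$. For some constant $C$ and all large $k$, we get
\[
\zeta_{k+1}\le(1-c'\ell_k^{-p})\zeta_k+C\ell_k^{-p}\le\max\{\zeta_k,\ C/c'\}.
\]
Thus the whole sequence $(\zeta_k)_{k\ge0}$ is bounded.
\end{proof}

If $p=0$, the stepsize condition lets us choose $\delta\in(0,1-\rho_w)$ with $2L\alpha\gamma<\delta^2$. If $p>0$, then $a_k\to0$, and we take any $\delta\in(0,1-\rho_w)$. In both cases, \eqref{eq:Vstep} holds with $\theta_k>0$ for all large $k$. Note also that $a_k-a_{k+1}$ is zero if $p=0$ and is $\cO(\ell_k^{-p-1})$ if $p>0$.

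\medskip\noindent\textbf{Step 1:} We show that $V_k=\cO(\ell_k^{-\nu})$. By \eqref{eq:V}, this gives the first bound of the theorem.

\smallskip\noindent\textbf{Case I:} $0\le p\le1$. We have $R_k=\cO(\ell_k^{-p-\nu})$, because $p+\nu\le2q$ and, when $p>0$, $p+\nu\le3p\le2p+2$. If $p=0$, then $\theta_k$ is a positive constant. If $p>0$, then $\ell_k^p\theta_k\to2\mu\alpha\gamma$, which exceeds $\nu$ when $p=1$. So Lemma~\ref{lem:chung} applies to \eqref{eq:Vstep}.

\smallskip\noindent\textbf{Case II:} $p>1$. For large $k$ we have $V_{k+1}\le V_k+\cO(R_k)$, and $\sum_kR_k<\infty$ because $2q>1$. So $V_k$ is bounded.

\medskip\noindent\textbf{Step 2:} We prove the second bound. By the Lipschitz condition and Step~1,
\[
|\bu_k|^2\le L^2a_k^2|\be_k|^2=\cO(a_k^2V_k)=\cO(\ell_k^{-2p-\nu}).
\]
In all three cases of the theorem, $2p+\nu\ge\kappa$ and $R_k=\cO(\ell_k^{-\kappa})$. Hence \eqref{eq:Dstep} reads $D_{k+1}\le\lambda D_k+\cO(\ell_k^{-\kappa})$. Lemma~\ref{lem:chung}, with $(0,\kappa)$ in place of $(p,\nu)$ and $\vartheta_k=1-\lambda$, gives $D_k=\cO(\ell_k^{-\kappa})$. Therefore both $\E\|\bx_k-\one\bar x_k\|^2=|\be_k^\perp|^2$ and $|\bt_k|^2$ are $\cO(\ell_k^{-\kappa})$. Finally, \eqref{eq:y} yields
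\[
\E\|\by_k-\one\bar y_k\|^2\le|\by_k|^2=\cO\big(|\bu_k|^2+|\bt_k|^2+\beta_k^2\big)=\cO(\ell_k^{-\kappa}),
\]
which completes the proof.\qed

\end{document}
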